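# Universal Discrete Denoising: The Cost in Working Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Discrete Universal DEnoiser (DUDE) competes with all $k$-th order sliding-window denoisers over an $M$-letter alphabet by means of two passes and a table of $M^{2k+1}$ counts. We determine how far this table can be reduced. The channel is known, memoryless and invertible, and the loss function is any one for which the problem is nontrivial. Consider randomized denoisers that make a linear number of accesses to the data and write each output symbol once. Let the sequence length $n$ be large enough for the DUDE to guarantee expected regret $o(e^{-2kE})$, where $E>0$, and let $\log n=e^{o(k)}$. We show that the least storage with which regret $e^{-2kE}$ is attainable is $e^{2kR(E)+o(k)}$ bits, and we give $R(E)$ in single-letter form. The exponent increases from the channel capacity to $\log M$, and the determinant of the channel matrix decides where it reaches $\log M$. For the binary symmetric channel with crossover probability $\delta$ and Hamming loss, matching the DUDE's regret bound at the least favorable window length takes $n^{\chi+o(1)}$ bits, where $2^\chi=1+(1-2\delta)^{2\chi}$. The lower bound allows adaptive random access and unlimited computation. The matching scheme makes two passes, but is not computationally efficient.

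*Key words and phrases:* Denoising, Discrete memoryless channels, Individual sequences, Rényi capacity, Sketching, Time–space trade-offs.

## 1 Introduction

An unknown sequence $x^n$ over an $M$-letter alphabet is observed through a known discrete memoryless channel $\Pi$, and is to be reconstructed under a single-letter loss. Weissman, Ordentlich, Seroussi, Verdú and Weinberger [14] showed that the expected loss of their DUDE exceeds that of the best $k$-th order sliding-window denoiser by $O(\varepsilon_{n,k})$, where

$$\varepsilon_{n,k}=\sqrt{kM^{2k}/n}.$$

They also showed that it runs in linear time with $O(M^{2k+1})$ registers. This storage is sublinear in $n$, but only barely so for the longest admissible windows.

The statistical side of this result has received much attention. Viswanathan and Ordentlich [13] proved regret lower bounds of the form $\Omega(c^k/\sqrt n)$, and adaptation to $k$ is treated in [10]. On the algorithmic side, the count table has been replaced by a neural network [9], without a guarantee against all sliding-window denoisers. Memory lower bounds in terms of the context length are known for one-pass compression [4]. We know of no such bound for denoising. Two questions therefore arise:

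1. *Achievability.* Can a denoiser compete with all $k$-th order sliding windows while storing exponentially less than one bit per context?
2. *Converse.* How much must it store, if it may reread the data in any order?

We answer both at the level of exponents, for a square invertible $\Pi$, a nontrivial loss, and a target regret $e^{-2kE}$ with $E>0$. The answer is a function $R(E)$ of the channel alone.

1. Two passes and $e^{2kR(E)+o(k)}(\log n)^{O(1)}$ bits suffice for regret $O(e^{-2kE}+\varepsilon_{n,k})$. The scheme is randomized and performs an exhaustive search between the passes (Theorem 1).
2. For $n\ge M^{2k}e^{2kE}$, any smaller storage exponent forces $ne^{\Omega(k)}$ accesses to the data, when each output symbol is written once (Theorem 2).
3. $R(E)$ tends to the channel capacity as $E\to0$. It equals the DUDE's exponent $\log M$ exactly when the target regret is at most $|\det\Pi|^{2k/M}$ (Proposition 1).

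Several ingredients have precedents. Priors under which two reconstructions tie are used in [13]. Cutting a computation into short stages is the method of Borodin and Cook [3]. The role of capacity in counting output distributions comes from identification and resolvability [1, 5], and one branch of our formula has the form of the soft-covering exponent of Yagli and Cuff [15]. The other branch combines Maurey's sampling argument [11] with spectral truncation, in the spirit of kernel quadrature [2]. The weights of Lemma 1 are akin to Lewis's change of density [8].

Section 2 fixes the model. Section 3 defines $R(E)$, describes the denoiser, and examines special cases. Section 4 proves the lower bound, using a construction carried out in Section 5. Section 6 lists open questions.

## 2 Notation and Conventions

The alphabet $\mathcal A$ is identified with the integers modulo $M\ge2$. The channel matrix $\Pi$ is invertible, and $\Lambda:\mathcal A^2\to[0,\infty)$ is the loss. Logarithms are natural. The letters $C,c$ denote positive constants independent of $n$ and of the window length.

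We call $(\Pi,\Lambda)$ *nontrivial* if no map $\varphi:\mathcal A\to\mathcal A$ satisfies $\Lambda(x,\varphi(z))=\min_{\hat x}\Lambda(x,\hat x)$ whenever $\Pi(x,z)>0$. Such a map would be optimal for every sequence. Under Hamming loss, only permutation channels are excluded.

As in [14], $L_{\hat X}(x^n,z^n)$ is the per-symbol loss of a denoiser $\hat X$, and

$$D_k(x^n,z^n)=\min_{f:\mathcal A^{2k+1}\to\mathcal A}\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda\big(x_i,f(z_{i-k}^{i+k})\big).$$

The *regret* of $\hat X$ is $\max_{x^n}\mathbb E[L_{\hat X}(x^n,Z^n)-D_k(x^n,Z^n)]$. The expectation covers the channel noise and any randomization.

An *$(S,T)$-denoiser*, $S\ge1$, is an automaton with at most $2^S$ states. At each step its state determines whether it tosses a fresh coin, reads a specified symbol of $z^n$, or writes a specified symbol into a write-only output array. Each output location is written exactly once, in any order. Reads and writes are called *accesses*, and there are at most $T$ of them. The transition table may depend arbitrarily on $n,k,\Pi,\Lambda$. The DUDE has $T=3n$ and $S=O(M^{2k}\log n)$.

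For strings, $\Pi(x,z)=\prod_i\Pi(x_i,z_i)$. The output measure of a signed input measure $\mu$ is $\mu\Pi$, and $P^d$ denotes a product distribution. Writing $\mathbf 1_i$ for the $i$-th unit string, invertibility gives the identity on which the DUDE rests:

$$\sum_{x:\,x_i=a}\mu(x)\Pi(x,z)=\Pi(a,z_i)\sum_{j\in\mathcal A}\Pi^{-1}(z_i+j,a)\,(\mu\Pi)(z+j\mathbf 1_i).\tag{1}$$

We use $\|\cdot\|_1$ for the unweighted $\ell_1$ norm. For a function $F$ on $\mathcal A^d$, we put $\|F\|_{\alpha,Q}^\alpha=\sum_yQ^d(y)|F(y)|^\alpha$. Thus $\|g\|_1\le\|g/Q^d\|_{\alpha,Q}$ for $\alpha\geq1$. For i.i.d. random functions $F_j$ and $1<\alpha\le2$,

$$\mathbb E\Big\|\frac1m\sum_{j=1}^mF_j-\mathbb EF_1\Big\|_{\alpha,Q}^\alpha\le2^\alpha m^{1-\alpha}\,\mathbb E\|F_1\|_{\alpha,Q}^\alpha.\tag{2}$$

This follows by symmetrization, since $\mathbb E|\sum\sigma_jt_j|^\alpha\le(\sum t_j^2)^{\alpha/2}\le\sum|t_j|^\alpha$ for independent uniform signs $\sigma_j$.

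Besides standard inequalities, we use three published results.

- **Sketching** [7]. Given a stream of at most $N$ integer increments, each of magnitude at most $N$, to a vector of dimension at most $N$, a randomized algorithm estimates the final $\ell_1$ norm within a factor $2$ with probability at least $2/3$. It stores $(\log N)^{O(1)}$ bits, including its random bits.
- **Matrix Chernoff bound** [12, Theorem 5.1.1]. Independent positive semidefinite $N\times N$ matrices $Y_j$ of spectral norm at most $K$ satisfy $\mathbb E\|\sum Y_j\|\le2\|\sum\mathbb EY_j\|+K\log N$.
- **Holevo's bound** [6]. If $G$ is a real matrix with $\sum G_{xz}^2=1$, the mutual information of the joint distribution $(G_{xz}^2)$ is at most the entropy of the squared singular values of $G$.

## 3 A Denoiser with Reduced Storage

### 3-A The Storage Exponent

Let $P,Q$ be strictly positive distributions on $\mathcal A$, and take a singular value decomposition

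$$A=\operatorname{diag}(P)^{1/2}\,\Pi\,\operatorname{diag}(Q)^{-1/2}=\sum_{i=1}^M\lambda_iu_iv_i^T.$$

With $\alpha=s/(s-1)$ for $s\ge2$, define

$$\Phi=\Phi(P,Q,s)=\begin{cases}\log\sum_i\lambda_i^s,&0\le s\le2,\\[3pt](s-1)\log\sum_{x,z}P(x)\Pi(x,z)^\alpha Q(z)^{1-\alpha},&s\ge2.\end{cases}$$

The two expressions agree at $s=2$. Both are nonnegative: the first because $\sqrt P^{\,T}A\sqrt Q=1$, and the second because it is a Rényi divergence. The *storage exponent* is

$$R(E)=\inf_{s\ge0}\,[sE+\psi(s)],\qquad\psi(s)=\inf_Q\sup_P\Phi(P,Q,s).\tag{3}$$

For $s\ge2$, $\psi(s)$ is the Rényi capacity of order $\alpha$. The function $R$ is nondecreasing and concave, hence continuous on $(0,\infty)$, and $R\le\psi(0)=\log M$.

We attach the following quantities to a triple $(P,Q,s)$. For $s\le2$, let $\omega_i=\lambda_i^se^{-\Phi}$ and

$$\tilde P(x)=\sum_i\omega_iu_i(x)^2,\qquad\tilde Q(z)=\sum_i\omega_iv_i(z)^2,\qquad E_-=-\sum_i\omega_i\log\lambda_i.$$

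The entropy of $\omega$ is $H=\Phi+sE_-$. For $s\ge2$, let $\tilde P,\tilde Q$ be the marginals of

$$V(x,z)=P(x)\Pi(x,z)^\alpha Q(z)^{1-\alpha}e^{-(\alpha-1)\Phi},$$

and let $J=D(V\|P\times Q)$ and $E_+=(J-\Phi)/s$. Substitution gives

$$\sum_{x,z}V(x,z)\log\frac{\Pi(x,z)}{Q(z)}=\Phi+(s-1)E_+.\tag{4}$$

The two definitions of $\tilde P,\tilde Q$ agree at $s=2$. The derivative of $\Phi$ in $s$ is $-E_-$ on the first branch and $-E_+$ on the second.

**Lemma 1** *Let $0<\eta<1$.*

*(a) For all $Q$ and $s$, there is a positive $P$ with $\tilde P\le e^\eta P$.*

*(b) Let $E>0$ and $s_1=2+(1+\log M)/E$. There is a triple with $\tilde P\le e^\eta P$, $\tilde Q=Q$ and $\rho^*:=\Phi+sE\ge R(E)-s_1\eta$, for which one of the following holds:*

- *(A) $s\le2$, $E_-\le E$ and $H\ge\rho^*-\eta$;*
- *(B) $s=2$, $E_+\le E$ and $H>\rho^*$;*
- *(C) $s>2$ and $E_+=E$.*

Lemma 1 is proved in the Appendix.

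For multi-indices $i\in\{1,\dots,M\}^d$, the symbols $\lambda_i,\omega_i,u_i,v_i$ denote the corresponding products. The functions $f_i=v_i/\sqrt{Q^d}$ are orthonormal for $\|\cdot\|_{2,Q}$, and for $x\in\mathcal A^d$,

$$\kappa_x:=\frac{\Pi(x,\cdot)}{Q^d}=\sum_i\frac{\lambda_iu_i(x)}{\sqrt{P^d(x)}}\,f_i.\tag{5}$$

### 3-B The Algorithm

The DUDE's table can hold any distribution of noisy windows. The scheme below only distinguishes distributions that the channel can produce, and these have short approximate descriptions.

**Lemma 2** *Fix $s\ge0$ and $0<\eta<1$. For $0<\varepsilon\le1$, let $m=\lceil\varepsilon^{-s}e^{d(\psi(s)+2\eta)}\rceil$. There is a set $\mathcal N\subset[0,1]^{\mathcal A^d}$ with $\log|\mathcal N|\le Cm(d+\log\frac1\varepsilon)$ such that, for every distribution $p$ on $\mathcal A^d$, $p\Pi$ lies within $\ell_1$ distance $2\varepsilon$ of $\mathcal N$.*

*Proof:* Choose $Q$ with $\sup_P\Phi\le\psi(s)+\eta$. Draw $c_1,\dots,c_m$ independently from $p$, and approximate $p\Pi/Q^d$ by $\frac1m\sum_j\kappa_{c_j}$.

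If $s>2$, then $\max_x\|\kappa_x\|_{\alpha,Q}^s\le e^{d(\psi(s)+\eta)}$. By (2), some sample has error at most $2m^{-1/s}\max_x\|\kappa_x\|_{\alpha,Q}\le2\varepsilon$.

If $s\le2$, take $P$ from Lemma 1(a). At most $\varepsilon^{-s}e^{d\Phi}\le m$ indices have $\lambda_i\ge\varepsilon$. By (5), the projection of any $\kappa_x$ on the remaining $f_i$ has squared norm at most

$$\varepsilon^{2-s}e^{d\Phi}\,\tilde P^d(x)/P^d(x)\le m\varepsilon^2.$$

Some sample therefore has error at most $\varepsilon$ on that subspace, in the norm $\|\cdot\|_{2,Q}$. We correct the other coefficients explicitly to accuracy $\varepsilon M^{-d}$, using $O(d+\log\frac1\varepsilon)$ bits for each.

In both cases the sample takes $O(md)$ bits. Multiply the approximation by $Q^d$ and clip its entries to $[0,1]$, which cannot increase the error. □

Take $d=2k+1$, and let $\hat q$ be the empirical distribution of the $n-2k$ noisy windows. Round the entries of the members of $\mathcal N$ to multiples of $1/(n-2k)$.

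- **First pass.** Feed the window counts into $C\log(n|\mathcal N|)$ independent $\ell_1$ sketches.
- **Selection.** For each $q\in\mathcal N$ in turn, feed $-(n-2k)q$ into copies of the sketches and take the median estimate. Keep the candidate $\tilde q$ with the smallest median.
- **Second pass.** Apply the DUDE decision rule with $\tilde q$ in place of the counts.

**Theorem 1** *For every $s\ge0$ and $\eta>0$ there is a constant $C$ with the following property. For all $k\ge1$, $n\ge kM^{2k}$ and $1/n\le\varepsilon\le1$, some randomized two-pass $(S,3n)$-denoiser has regret at most $C(\varepsilon+\varepsilon_{n,k})$, with*

$$S\le C\varepsilon^{-s}e^{2k(\psi(s)+\eta)}(\log n)^C.$$

*Proof:* We may assume $\eta<1$. The storage bound follows from Lemma 2 with $\eta/2$ in place of $\eta$.

Fix $x^n$. Let $p$ be the empirical distribution of its windows, and let $\hat\mu$ be that of the pairs $(x_i,Z_{i-k}^{i+k})$. Each window overlaps at most $4k$ others, so the variance of each count is at most $4k+1$ times its mean. The Cauchy–Schwarz inequality gives

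$$\mathbb E\|\hat q-p\Pi\|_1\le\mathbb E\|\hat\mu-\mathbb E\hat\mu\|_1\le C\varepsilon_{n,k}.$$

With probability at least $1-1/n$, all medians are correct within a factor $2$. On this event,

$$\|\tilde q-\hat q\|_1\le4\big(2\varepsilon+\|\hat q-p\Pi\|_1+CM^d/n\big).$$

By (1), $\mathbb E\hat\mu=\mathcal B(p\Pi)$ for a linear map $\mathcal B$ whose $\ell_1$ operator norm is bounded independently of $k$. The second pass uses the Bayes response to $\mathcal B\tilde q$, while $D_k$ is the loss of the Bayes response to $\hat\mu$. The difference of their losses under $\hat\mu$ is at most $(\max\Lambda)\|\hat\mu-\mathcal B\tilde q\|_1$ [14, Lemma 1]. By the bounds above, its expectation is $O(\varepsilon+\varepsilon_{n,k})$. The boundary locations add $O(k/n)$. □

### 3-C Extreme Regimes and a Special Case

Let $C_\Pi$ denote the channel capacity, and put $E_\Pi=-\frac1M\log|\det\Pi|$.

**Proposition 1** *(a) $\lim_{E\downarrow0}R(E)=C_\Pi$. (b) $R(E)=\log M$ if and only if $E\ge E_\Pi$.*

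*Proof:* (a) Taking for $Q$ the capacity-achieving output distribution gives $\limsup_{s\to\infty}\psi(s)\le C_\Pi$. It remains to show that $\psi\ge C_\Pi$. Take a code of length $d$ with an even number $N\geq e^{d(C_\Pi-\eta)}$ of words and maximal error probability at most $0.01$. It has $e^{\Omega(N)}$ subsets of size $N/2$ whose pairwise symmetric differences have size at least $N/4$. The uniform distributions on these subsets induce outputs at mutual $\ell_1$ distance greater than $0.4$. Lemma 2 with $\varepsilon=0.1$ now gives $\psi(s)+2\eta\ge C_\Pi-\eta$, and $\eta$ is arbitrary.

(b) We first show that $\psi(s)\ge\log M-sE_\Pi$. For $s\le2$, take $P$ uniform. Then $|\det A|\ge|\det\Pi|$ for every $Q$, and the arithmetic–geometric mean inequality applies. For $s>2$, $\sup_Pe^{\Phi/s}$ is the largest $\ell_\alpha$ norm of a row of $\Pi\operatorname{diag}(Q)^{-1/s}$. Since $\alpha<2$, Hadamard's inequality bounds it below by $M^{1/s}e^{-E_\Pi}$. This proves the "if" part.

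Conversely, let $Q$ be uniform. As $s\downarrow0$, the mean $(\frac1M\sum\lambda_i^s)^{1/s}$ decreases to $|\det A|^{1/M}\le e^{-E_\Pi}$. By Dini's theorem, the convergence is uniform in $P$ on the closed simplex. Hence $sE+\psi(s)\le\log M+s(E-E_\Pi+o(1))$, which is below $\log M$ for $E<E_\Pi$ and small $s$. □

*Binary symmetric channel (BSC).* For $0<\delta<1/2$,

$$\psi(s)=\begin{cases}\log\big(1+(1-2\delta)^s\big),&s\le2,\\ \log2+(s-1)\log\big(\delta^\alpha+(1-\delta)^\alpha\big),&s\ge2.\end{cases}\tag{6}$$

For $s\ge2$, the uniform $Q$ is optimal by convexity and symmetry. For $s\le2$ and uniform $Q$, the function $e^\Phi=\operatorname{tr}(A^TA)^{s/2}$ is concave and symmetric in $P$, which gives "$\le$" in (6). For uniform $P$ and any $Q$, the larger singular value is at least $1$ and the product of the two is at least $1-2\delta$, which gives "$\ge$".

This $\psi$ is convex. The first branch is a log-sum-exp, and the second is the perspective of one in the variable $s-1$. At $s=2$, with $P,Q$ uniform, Holevo's bound gives $J\le H$. The right derivative $-E_+$ is therefore at least the left derivative $-E_-$.

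## 4 Optimality of the Storage Exponent

### 4-A Statement of the Main Result

**Theorem 2** *Let $(\Pi,\Lambda)$ be nontrivial, $E>0$ and $0<\rho<R(E)$. There is $c>0$ such that, for all sufficiently large $k$ and all $n\ge M^{2k}e^{2kE}$, every $(S,T)$-denoiser with*

$$S\le e^{2k\rho}\qquad\text{and}\qquad T\le ne^{ck}$$

*has regret greater than $e^{-2kE}$.*

Theorems 1 and 2 together give the following.

**Corollary 1** *Let $(\Pi,\Lambda)$ be nontrivial and $E>0$. Suppose that $k\to\infty$, $\varepsilon_{n,k}=o(e^{-2kE})$, $\log n=e^{o(k)}$ and $3n\le T\le ne^{o(k)}$. The least $S$ for which some $(S,T)$-denoiser has regret at most $e^{-2kE}$ is $e^{2kR(E)+o(k)}$.*

*Remark:* Suppose that $k\to\infty$ with $2k\le\log n/(\log M+2E_\Pi)$. By Theorem 2 and Proposition 1, for a nontrivial pair, every linear-time denoiser with regret $O(\varepsilon_{n,k})$ needs $M^{2k(1-o(1))}$ bits. In this range the DUDE's storage exponent is optimal.

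Over all window lengths, the sublinear storage of [14] can be improved to a specific power of $n$ and no further.

**Corollary 2** *Consider the BSC with $0<\delta<1/2$ and Hamming loss. Let $\chi\in(0,1)$ be the root of*

$$2^\chi=1+(1-2\delta)^{2\chi}.$$

*(a) For every $\eta>0$ and all $k\geq 1$ with $k4^k\le n$, regret $O(\varepsilon_{n,k})$ is attainable in two passes with $O(n^{\chi+\eta})$ bits.*

*(b) There is $c_\delta\in(0,1/\log4)$ such that, for $k=\lfloor c_\delta\log n\rfloor$, every $(S,n^{1+o(1)})$-denoiser with regret $O(\varepsilon_{n,k})$ has $S\ge n^{\chi-o(1)}$.*

For example, $\chi\approx0.77$ when $\delta=0.1$, and $\chi\approx0.62$ when $\delta=0.2$.

*Proof:* By (6), $\psi(2\chi)=\chi\log2$. Part (a) is Theorem 1 with $s=2\chi$ and $\varepsilon=2^k/\sqrt n$.

For (b), let $E^*=-\psi'(2\chi)>0$. Convexity of $\psi$ gives $R(E^*)=\chi(2E^*+\log2)$. Choose $1/c_\delta=2(2E^*+\log2)$. Then $\varepsilon_{n,k}=e^{-2kE^*+o(k)}$ and $e^{2kR(E^*)}=n^{\chi+o(1)}$. Apply Theorem 2 with $E<E^*$, and let $E\uparrow E^*$. □

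### 4-B Idea behind the Proof of Theorem 2

We hide a pattern in the clean sequence which a sliding window can exploit, but which has no short description. There are two obstacles.

First, the denoiser is not confined to a window. It might ignore the pattern and recover the loss from longer contexts or from its knowledge of locations. Since the regret is exponentially small, even a slight advantage of this kind would ruin the argument. We therefore start from a source for which a symbol-by-symbol rule is *exactly* optimal, and is *exactly* tied with a second reconstruction on a short local event. The hidden pattern breaks these ties.

Second, the denoiser can reread the data adaptively, and its state may describe symbols that it is about to visit. We show that during a short stage of its run it nevertheless has little information about the pattern, and that this limits its gain.

The properties required of the pattern are as follows. Fix positive $P,Q$ and $\alpha\in(1,2]$. A *hidden pattern of rate $\rho$ and amplitude $a=a(d)$* consists, for each large $d$, of a finite-valued random variable $\theta$, a distribution $p_\theta$ on $\mathcal A^d$ with $\mathbb Ep_\theta=P^d$, and a signed measure $h_\theta$ with $|h_\theta|\le p_\theta$. With

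$$g^0=(p_\theta-P^d)\Pi,\qquad g^1=h_\theta\Pi,$$

we require, for some $c>0$ and for both $g\in\{g^0,g^1\}$:

- (H1) $\mathbb E\|g^1\|_1\ge ae^{-o(d)}$.
- (H2) $\mathbb E\|g/Q^d\|_{\alpha,Q}^\alpha\le a^\alpha e^{o(d)}$.
- (H3) $\mathbb E\|\mathbb E[g\mid W]\|_1\le ae^{-cd}$ for every $W$ with $I(\theta;W)\le e^{d\rho}$.

**Proposition 2** *If $E>0$ and $\rho<R(E)$, there is a hidden pattern of rate $\rho$ and amplitude $a\ge e^{-dE}$.*

Proposition 2 is proved in Section 5.

### 4-C Proof of Theorem 2

We use three lemmas. The first bounds a hidden pattern, up to a negligible error, by a deterministic envelope. Write $\bar P=P\Pi$, a strictly positive distribution.

**Lemma 3** *For a hidden pattern and $\gamma>0$, there is a nonnegative measure $\beta_0$ such that, for large $d$, $\|\beta_0\|_1\le ae^{\gamma d}$ and $\beta_0\le e^{4\gamma d}\bar P^d$. Clipping $g^0$ or $g^1$ pointwise to $[-\beta_0,\beta_0]$ changes it by at most $ae^{-cd}$ in expected $\ell_1$ norm.*

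*Proof:* Let $D=D(Q\|\bar P)$, let $\mathcal T=\{y:|\log(Q^d(y)/\bar P^d(y))-dD|\le\gamma d\}$, and set $\beta_0=ae^{\gamma d}Q^d\mathbf 1_{\mathcal T}$. By (H2) and the Hölder and Markov inequalities, the clipping error is at most

$$ae^{o(d)}\big[Q^d(\mathcal T^c)^{1-1/\alpha}+e^{-(\alpha-1)\gamma d}\big].$$

Both terms in brackets are exponentially small. In particular, by (H1), the expected mass of $|g^1|$ on $\mathcal T$ is at least $ae^{-o(d)}$. Since $\mathbb E|g^1|\le\bar P^d$, we obtain $ae^{-o(d)}\le\bar P^d(\mathcal T)\le e^{-d(D-\gamma)}$. On $\mathcal T$ we have $Q^d\le e^{d(D+\gamma)}\bar P^d$, so $\beta_0\le e^{3\gamma d+o(d)}\bar P^d$. □

The second lemma produces exact ties in a source that is nearly i.i.d. with any prescribed marginal.

**Lemma 4** *Let $(\Pi,\Lambda)$ be nontrivial, let $P$ be positive, and let $\varphi$ be a single-letter Bayes rule for $P$. There are letters $x_*,z_*,z_\circ,\hat x_*$ with*

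$$\Pi(x_*,z_*)\,[\Lambda(x_*,\varphi(z_*))-\Lambda(x_*,\hat x_*)]>0,\tag{7}$$

*and weights $\pi_L\le Ce^{-cL}$, such that the following holds. Let the source consist of independent cells of length $L$, each with law $(1-\pi_L)P^L+\pi_L\delta_{(x_*,\dots,x_*)}$. Then $\varphi(Z_i)$ is a Bayes estimate of $X_i$ given the entire output. So is $\hat x_*$ on the trigger event*

$$Z_i=z_*,\qquad Z_j=z_\circ\ \text{ for }0<|j-i|<L.$$

*Proof:* By nontriviality, (7) holds for some triple of letters. Fix its first letter $x_*$. With $P_t=(1-t)P+t\delta_{x_*}$, define

$$G_t(z,\hat x)=\sum_xP_t(x)\Pi(x,z)\,[\Lambda(x,\varphi(z))-\Lambda(x,\hat x)].$$

This is affine in $t$ and nonpositive at $t=0$. Among the pairs with $G_1>0$, let $(z_*,\hat x_*)$ have the smallest root $t_*\in[0,1)$. Then $\varphi$ is a Bayes rule for all $P_t$ with $t\le t_*$, and $G_{t_*}(z_*,\hat x_*)=0$.

Let $z_\circ$ maximize $\Pi(x_*,z)/\bar P(z)$, and call the maximum $K$. Invertibility gives $\Pi(x_*,\cdot)\ne\bar P$, so $K>1$. Define $\pi_L$ by

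$$\frac{\pi_L}{1-\pi_L}=\frac{t_*}{1-t_*}K^{-(L-1)}.$$

Given all outputs other than $Z_i$, the law of $X_i$ is $P_t$, where

$$\frac t{1-t}=\frac{\pi_L}{1-\pi_L}\prod_j\frac{\Pi(x_*,Z_j)}{\bar P(Z_j)}$$

and $j$ runs over the other locations of the cell. Hence $t\le t_*$ always, with equality on the trigger event. □

The third lemma contains the computational argument. Let $\mu_0$ and $\mu_\theta$ be distributions on $\mathcal A^\ell$, where $\theta$ is a finite-valued random variable. Given $\theta$, let $X^n$ be the prefix of a sequence of independent *frames* with law $\mu_\theta$. Assume that $q_0=\mu_0\Pi$ and $q_\theta=\mu_\theta\Pi$ are positive, and put

$$\Delta_\theta=q_\theta-q_0,\qquad\Gamma(b)=\sup\big\{\mathbb E\|\mathbb E[\Delta_\theta\mid W]\|_1:\ I(\theta;W)\le b\big\}.$$

**Lemma 5** *Suppose that the symbol-by-symbol rule $\varphi$ is Bayes optimal under $\mu_0$, that $q_0\ge e^{-B}$ with $B\ge1$, and that $\mathbb E\|\Delta_\theta\|_1\le\tau$. Let $\Delta'_\theta$ be signed measures with $|\Delta'_\theta|\le\beta$, where $\beta(z')\le rq_0(z)$ whenever $z,z'$ differ in at most one location. For integers $1\le t\le n$ and $\nu\ge1$, put $b=6B(S+t\tau)$. Every $(S,T)$-denoiser satisfies*

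$$\mathbb E[L_\varphi-L_{\hat X}]\le C\ell\,\frac Tn\Big[\Gamma(b)+\mathbb E\|\Delta_\theta-\Delta'_\theta\|_1+\frac{\|\beta\|_1}{\sqrt\nu}+\frac{r\nu b}t\Big],\tag{8}$$

*where $C$ depends only on $(\Pi,\Lambda)$.*

*Proof: Step 1: Linearizing the gain.* Condition on $\theta$, the coins and all frame outputs, completing the last frame if necessary. Writing $\hat x$ at offset $i$ of a frame with output $z$ has expected gain over $\varphi$ equal to

$$\frac1{q_\theta(z)}\sum_x\mu_\theta(x)\Pi(x,z)\,[\Lambda(x_i,\varphi(z_i))-\Lambda(x_i,\hat x)].$$

The contribution of $\mu_0$ to this sum is nonpositive. By (1), applied to $\mu_\theta-\mu_0$, the gain is therefore at most

$$\sum_{j\in\mathcal A}c_j(z_i,\hat x)\,\frac{\Delta_\theta(z+j\mathbf 1_i)}{q_\theta(z)},$$

where the coefficients $c_j$ are bounded and do not depend on $\theta$. Replace each fraction by $\Delta'_\theta(z+j\mathbf 1_i)/q_0(z)$. For $z\sim q_\theta$, its expected absolute change is at most $\|\Delta_\theta-\Delta'_\theta\|_1+r\|\Delta_\theta\|_1$. Each location is written once and $\tau\le b/t$, so (8) absorbs this change.

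*Step 2: The information in one stage.* Cut the run into at most $2T/t$ stages of at most $t$ accesses each. Give each stage its own independent coin tape. Consider one stage, and fix its tape.

Let $\varsigma$ be the state at the start of the stage. Let $Y=(Y_1,\dots,Y_t)$ list the complete channel outputs of the frames accessed during the stage, in order of first access. Pad the list with fresh independent samples from $q_\theta$. The *view* $W=(\varsigma,Y)$ determines all writes of the stage.

If the stage is started from a fixed state, each newly accessed frame is independent of the earlier ones given $\theta$. Its list then has law $q_\theta^t$. Hence, although $\varsigma$ depends on the data,

$$\Pr(\varsigma=\varsigma_0,\,Y=y\mid\theta)\le q_\theta^t(y)\quad\text{for all }\varsigma_0,y.\tag{9}$$

Jensen's inequality and (9) give

$$\mathbb E\Big[\log\frac{q_\theta^t(Y)}{q_0^t(Y)}\,\Big|\,\theta\Big]\le B\Big[S\log2+t\log\sum_zq_0(z)\Big(\frac{q_\theta(z)}{q_0(z)}\Big)^{1+1/B}\Big].$$

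The last sum is at most $1+2e\|\Delta_\theta\|_1$, because $x^{1+1/B}$ is $2e$-Lipschitz on $[0,e^B]$. Let $U$ be the uniform distribution on the states. A second use of (9) yields

$$D\big(\mathrm{law}(\theta,W)\,\|\,\mathrm{law}(\theta)\times U\times q_0^t\big)=I(\theta;W)+D\big(\mathrm{law}(W)\,\|\,U\times q_0^t\big)\le b.\tag{10}$$

*Step 3: The gain in one stage.* Fix $(i,j)$. Put $G_\theta(z)=\Delta'_\theta(z+j\mathbf 1_i)$, $\beta'(z)=\beta(z+j\mathbf 1_i)$ and $\bar G=\mathbb E[G_\theta\mid W]$. The coefficients of the stage are functions of $W$. Hence its $(i,j)$ terms have expected sum at most $C\,\mathbb E\sum_l|\bar G(Y_l)|/q_0(Y_l)$.

The function $\bar G$ depends on the points $Y_l$ at which it is evaluated. To control this dependence, draw $\theta^{(1)},\dots,\theta^{(\nu)}$ independently from the posterior of $\theta$ given $W$, and let $\hat G$ be the average of the corresponding $G$'s. Then

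$$\mathbb E\big[\,|\hat G(z)-\bar G(z)|\ \big|\ W\big]\le\beta'(z)/\sqrt\nu.\tag{11}$$

The joint law of these copies and $W$ has divergence $\nu I(\theta;W)+D(\mathrm{law}(W)\|U\times q_0^t)\le\nu b$ from $\mathrm{law}(\theta)^\nu\times U\times q_0^t$. By the chain rule, the conditional law of $Y$ given the copies has average divergence at most $\nu b$ from $q_0^t$.

For any function $0\le F\le r$, the variational formula for divergence and the bound $e^x\le1+2x$ on $[0,1]$ give

$$\mathbb E\sum_lF(Y_l)\le2t\sum_zq_0(z)F(z)+rD(\mathrm{law}(Y)\|q_0^t).$$

Apply this to $\beta'/q_0$, and, conditionally on the copies, to $|\hat G|/q_0$. With (11), we obtain

$$\mathbb E\sum_l\frac{|\bar G(Y_l)|}{q_0(Y_l)}\le2t\,\mathbb E\|\bar G\|_1+\frac{4t\|\beta\|_1}{\sqrt\nu}+2r\nu b.$$

By (10), $\mathbb E\|\bar G\|_1\le\Gamma(b)+\mathbb E\|\Delta_\theta-\Delta'_\theta\|_1$. Average over the tape, sum over the stages and the $\ell M$ pairs $(i,j)$, and divide by $n$. □

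*Proof of Theorem 2: The source.* Choose $0<\gamma<E/10$ and $\rho'$ with $\rho<\rho'<R(E-10\gamma)$. Proposition 2 supplies a hidden pattern of rate $\rho'$ and amplitude $a\ge e^{-d(E-10\gamma)}$. Apply Lemma 4 to its distribution $P$, with $L=\lceil\sqrt k\rceil$.

Let $\ell=L\lceil(2k+1)/L\rceil$, and let $\mu_0$ be the law of $\ell/L$ independent cells. For large $k$, $\mu_0\ge\frac12P^\ell$. Label the locations of a frame $-k,\dots,\ell-k-1$. Call $0$ the *center*, $\pm k$ the *guards*, and $\{j:L\le|j|\le k-L\}$ the *payload*. The payload has size $d=2k-O(\sqrt k)$. Write $x'$ for the payload part of a frame $x$, and $x''$ for the rest.

Fix a nonzero $\zeta:\mathcal A\to[-1,1]$ with $\sum_xP(x)\zeta(x)=0$, and let $\xi$ be a uniform sign independent of $\theta$. With $w=e^{-9\gamma d}$, define

$$\mu_{\theta,\xi}(x)=\mu_0(x)+w\Big[(p_\theta-P^d)(x')+\xi\,h_\theta(x')\,\zeta(x_{-k})\zeta(x_k)\mathbf 1_{\{x_0=x_*\}}\Big]P^{\ell-d}(x'').\tag{12}$$

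This measure has mass one and is at least $\mu_0-wP^\ell>0$. Given $(\theta,\xi)$, draw the frames independently from it. Put

$$\varepsilon_0=wa\ge e^{-2kE+\gamma d}.$$

*A good sliding window.* Let $\tilde\zeta=(\zeta P)\Pi$, which is nonzero by invertibility. Consider the rule that outputs $\hat x_*$ when the trigger occurs at the middle of its window $z_{-k}^k$ and

$$\xi\cdot\operatorname{sgn}\big(\tilde\zeta(z_{-k})\,\tilde\zeta(z_k)\,g^1(z')\big)=1,\qquad\operatorname{sgn}0:=1.$$

Otherwise it outputs $\varphi(z_0)$. We compute its expected gain over $\varphi$.

A window that is not centered at a frame center misses a guard of every frame it meets. Since $\zeta$ has mean zero, the law of such a window does not involve $\xi$. The law of a centered window is the sum of a part free of $\xi$ and the $\xi$ term of (12).

Consider the part free of $\xi$, at any location. Averaging over $\xi$, its contribution is half the gain from writing $\hat x_*$ at every trigger. This depends only on the law of $2L-1$ consecutive symbols, which meet the payload of at most one frame. That law is affine in $p_\theta$, so its average over $\theta$ is the law of Lemma 4. The contribution is therefore exactly zero.

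The $\xi$ term at a frame center contributes the positive constant (7), multiplied by

$$\tfrac12\,w\,P(x_*)\,\bar P(z_\circ)^{2L-2}\,\|\tilde\zeta\|_1^2\;\mathbb E\|g^1\|_1.$$

By (H1), this is at least $\varepsilon_0e^{-o(k)}$. There are at least $\lfloor n/\ell\rfloor$ centered windows, so

$$\mathbb E[L_\varphi-D_k]\ge\varepsilon_0e^{-o(k)}-O(k/n).\tag{13}$$

*The gain of the denoiser.* Apply Lemma 5 with hidden variable $(\theta,\xi)$. By (12),

$$\Delta_{\theta,\xi}=w\,\big[g^0\otimes\bar P^{\ell-d}+\xi\,g^1\otimes F\big]$$

for a fixed signed measure $F$ with $|F|\le\bar P^{\ell-d}$. Obtain $\Delta'$ by clipping $g^0$ and $g^1$ as in Lemma 3, and set $\beta=2w\beta_0\otimes\bar P^{\ell-d}$. Since $q_0\ge\frac12\bar P^\ell$, we may take $B=O(k)$ and $r=Ce^{-5\gamma d}$. By (H2), we may take $\tau=\varepsilon_0e^{o(k)}$. Choose

$$\nu=\lceil e^{4\gamma d}\rceil,\qquad t=\lceil e^{2k\rho}/\varepsilon_0\rceil.$$

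Here $t\le n$, because $\rho<\log M$. Also $a\le e^{o(k)}$ by (H1). For large $k$ we thus have

$$b\le e^{2k\rho+o(k)}\le e^{d\rho'},\qquad b/t\le\varepsilon_0e^{o(k)}.$$

Since $I(\theta;W,\xi)\le I(\theta,\xi;W)$, conditioning further on $\xi$ and using (H3) gives $\Gamma(b)\le2\varepsilon_0e^{-cd}$. Lemma 3 gives a bound of the same form for the second term of (8). The last two terms are at most $\varepsilon_0e^{-\gamma d+o(k)}$. Hence, for some $c_1>0$ and all large $k$,

$$\mathbb E[L_\varphi-L_{\hat X}]\le(T/n)\,\varepsilon_0e^{-c_1k}.$$

If $T\le ne^{c_1k/2}$, subtracting this from (13) gives

$$\mathbb E[L_{\hat X}-D_k]\ge\varepsilon_0e^{-o(k)}-O(k/n)>e^{-2kE}.$$

This is an average over $X^n$, so the inequality holds for some individual sequence. □

## 5 Construction of Hidden Patterns

We now prove Proposition 2. By continuity of $R$, we may first decrease $E$ slightly. It then suffices to obtain amplitude at least $e^{-d(E+\eta)}$ for arbitrarily small $\eta>0$. Take $\eta$ with $\rho<R(E)-(s_1+4)\eta$, and take the triple of Lemma 1(b). Then $\rho<\rho^*-4\eta$.

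### 5-A Random Signs on Singular Vectors

Suppose case (A) holds. Let $\Omega=\{i:|\log\lambda_i+dE_-|\le d^{2/3}\}$. By Chebyshev's inequality, $\sum_{i\in\Omega}\omega_i\to1$. On $\Omega$ we have $\omega_i=e^{-dH+o(d)}$. Let $\theta=(\sigma_i)_{i\in\Omega}$ consist of independent uniform signs, and put

$$p_\theta=P^d,\qquad h_\theta=e^{-\eta d}\sqrt{P^d}\,\sum_{i\in\Omega}\sigma_i\sqrt{\omega_i}\,u_i,\qquad a=e^{-d(E_-+\eta)}.$$

The variance of $h_\theta(x)/P^d(x)$ is at most $e^{-2\eta d}\tilde P^d(x)/P^d(x)\le e^{-\eta d}$. By Hoeffding's inequality, $|h_\theta|\le P^d$ except with probability $2M^d\exp(-e^{\eta d}/2)$. On the exceptional event we replace $h_\theta$ by zero. All the norms below are at most $e^{O(d)}$, so this replacement does not affect (H1)–(H3), and we compute without it.

We have $g^0=0$ and, by (5),

$$g^1/Q^d=e^{-\eta d}\sum_{i\in\Omega}\sigma_i\sqrt{\omega_i}\,\lambda_if_i.$$

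Orthonormality gives (H2) with $\alpha=2$.

For (H1), let $Q_\Omega(y)=\sum_{i\in\Omega}\omega_iv_i(y)^2$. Since $\tilde Q=Q$, we have $Q_\Omega\le Q^d$. Khintchine's inequality gives

$$\mathbb E|g^1(y)|\ge ae^{-o(d)}\sqrt{Q^d(y)Q_\Omega(y)}\ge ae^{-o(d)}Q_\Omega(y).$$

Summing over $y$ proves (H1).

Finally, Pinsker's inequality and the independence of the signs give $\sum_i\mathbb E\,\mathbb E[\sigma_i\mid W]^2\le2I(\theta;W)$. Therefore

$$\mathbb E\big\|\mathbb E[g^1\mid W]/Q^d\big\|_{2,Q}^2\le a^2e^{-dH+o(d)}I(\theta;W).$$

As $\rho<H$, (H3) follows.

### 5-B Random Signs on a Random Code

Suppose case (B) or (C) holds. Let $m=\lceil e^{d\rho^*}\rceil$, $a=e^{-dE}$ and $\alpha=s/(s-1)$. Let $\theta_j=(c_j,\sigma_j)$, $1\le j\le m$, be i.i.d., with $c_j\sim P^d$ and $\sigma_j$ an independent uniform sign. Put

$$p_\theta=\frac1m\sum_j\delta_{c_j},\qquad h_\theta=\frac1m\sum_j\sigma_j\delta_{c_j}.$$

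Since $(\alpha-1)s=\alpha$ and $\tilde P\le e^\eta P$,

$$\mathbb E\|\kappa_{c_1}\|_{\alpha,Q}^\alpha=e^{d(\alpha-1)\Phi}\le m^{\alpha-1}a^\alpha,\qquad\max_x\|\kappa_x\|_{\alpha,Q}^\alpha\le e^{\eta d}m^{\alpha-1}a^\alpha.\tag{14}$$

The first bound and (2) prove (H2).

*Proof of (H1).* Take joint types $V_d\to V$ supported within the support of $V$. Since $\tilde Q=Q$, the strings $y$ having the output type of $V_d$ carry $Q^d$-probability $e^{-o(d)}$. For such a $y$, the number $N_y$ of codewords having joint type $V_d$ with $y$ is binomial, with mean

$$\bar N=me^{-dJ+o(d)}=e^{ds(E-E_+)+o(d)}.$$

Hölder's inequality and $\mathbb EN_y^2\le\bar N+\bar N^2$ give $\mathbb E\sqrt{N_y}\ge\bar N/\sqrt{1+\bar N}$. By (4), each of these codewords has $\kappa_{c_j}(y)=e^{d(\Phi+(s-1)E_+)+o(d)}$. Since $E\ge E_+$, Khintchine's inequality yields

$$\frac{\mathbb E|g^1(y)|}{Q^d(y)}\ge\exp\Big\{d\Big[(s-1)E_+-sE+\frac s2(E-E_+)\Big]-o(d)\Big\}.$$

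The bracket equals $-E$ both when $s=2$ and when $E_+=E$. Summing over $y$ proves (H1).

*Proof of (H3).* We first split $\kappa_x=\kappa'_x+\kappa''_x$ so that

$$\mathbb E\|\kappa''_{c_1}\|_{2,Q}^2\le ma^2e^{-2cd},\qquad\mathbb EK_\theta^2\le Cd\,ma^2e^{4\eta d},\tag{15}$$

where $K_\theta=\sup\{\|\sum_jt_j\kappa'_{c_j}\|_{1,Q}:\sum_jt_j^2\le1\}$.

In case (C), $\alpha<2$. Let $\kappa'_x$ be the restriction of $\kappa_x$ to the set where $\kappa_x>mae^{-\eta d}$. By (14),

$$\mathbb E\|\kappa''_{c_1}\|_{2,Q}^2\le(mae^{-\eta d})^{2-\alpha}m^{\alpha-1}a^\alpha=ma^2e^{-(2-\alpha)\eta d},$$

$$\|\kappa'_x\|_{1,Q}\le(mae^{-\eta d})^{1-\alpha}e^{\eta d}m^{\alpha-1}a^\alpha\le ae^{2\eta d}.$$

The second line gives $K_\theta\le\sqrt m\,ae^{2\eta d}$, so (15) holds.

In case (B), let $\kappa'_x$ be the orthogonal projection of $\kappa_x$ on the span of $\{f_i:\omega_i\le1/m\}$. By (5), the operator $\mathbb E[\kappa_{c_1}\otimes\kappa_{c_1}]$ has eigenvectors $f_i$, with eigenvalues $\lambda_i^2\le\omega_ima^2$. Since $\rho^*<H$, the indices with $\omega_i>1/m$ have exponentially small total $\omega$-mass. This gives the first bound in (15). The matrix Chernoff bound and (14) give the second:

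$$\mathbb EK_\theta^2\le\mathbb E\Big\|\sum_j\kappa'_{c_j}\otimes\kappa'_{c_j}\Big\|\le2ma^2+e^{\eta d}ma^2\,d\log M.$$

Now let $\pi$ be the law of $\theta_1$. Both $g^0/Q^d$ and $g^1/Q^d$ have the form

$$\frac1m\sum_jF(\theta_j)-\int F\,d\pi,$$

with $F(x,\sigma)=\kappa_x$ or $F(x,\sigma)=\sigma\kappa_x$. Split $F=F'+F''$ accordingly. By (15), the part due to $F''$ has expected $\|\cdot\|_{1,Q}$ norm at most $ae^{-cd}$, and conditioning on $W$ cannot increase this.

The conditional mean of the other part is $\int F'\,d(\pi_W-\pi)$, where $\pi_W=\frac1m\sum_j\mathrm{law}(\theta_j\mid W)$. Write $\pi_W-\pi=t_W\cdot(\pi_W+\pi)$ for a function $t_W$. Comparison with the Hellinger distance, convexity of divergence, and independence of the $\theta_j$ give

$$\mathbb E\int t_W^2\,d(\pi_W+\pi)\le2\,\mathbb ED(\pi_W\|\pi)\le2I(\theta;W)/m.$$

Moreover,

$$\int F't_W\,d\pi_W=\mathbb E\Big[\frac1m\sum_jt_W(\theta_j)F'(\theta_j)\,\Big|\,W\Big].$$

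By the definition of $K_\theta$ and the Cauchy–Schwarz inequality, the expected norm of this expression is at most $m^{-1}\sqrt{2I(\theta;W)\,\mathbb EK_\theta^2}$. The same bound holds for $\int F't_W\,d\pi$, on using a copy of $\theta$ independent of $W$. Altogether,

$$\mathbb E\|\mathbb E[g\mid W]\|_1\le ae^{-cd}+Cae^{2\eta d}\sqrt{d\,I(\theta;W)/m}.$$

Since $\rho<\rho^*-4\eta$, this proves (H3) and completes the proof of Proposition 2. □

## 6 Related Directions

Theorem 2 applies to every linear-time algorithm with write-once output, but the selection step of Section 3-B takes time exponential in the storage. For $E\ge E_\Pi$, the DUDE attains the optimal exponent with a linear number of register operations. Whether $R(E)$ can be attained in linear time for $E<E_\Pi$ remains open.

Our lower bound loses subexponential factors in $k$, so it does not determine the storage needed for a fixed positive regret. Proposition 1(a) suggests that the exponent there is the capacity. Other open cases include non-square channels and the full trade-off when the number of passes grows exponentially in $k$.

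## Appendix: Proof of Lemma 1

Let $\mathcal P$ be the set of distributions with all entries at least $(1-e^{-\eta})/M$. The map

$$P\mapsto e^{-\eta}\tilde P+(1-e^{-\eta})/M\tag{A.1}$$

sends $\mathcal P$ into itself. It is continuous, since for $s\le2$, $\tilde P$ and $\tilde Q$ are the normalized diagonals of $(AA^T)^{s/2}$ and $(A^TA)^{s/2}$. Brouwer's theorem gives a fixed point, which proves (a).

For (b), let $\operatorname{rat}(v)$ be the ratio of the largest to the smallest entry of a positive vector $v$. We claim that for some $C_0=C_0(\Pi,\eta)\ge1$,

$$\operatorname{rat}(Q\tilde Q)\le C_0\operatorname{rat}(Q)\quad\text{for all }P\in\mathcal P,\ Q,\ s.\tag{A.2}$$

For $s\ge2$, $Q(z)\tilde Q(z)$ is proportional to $Q(z)^{2-\alpha}\sum_xP(x)\Pi(x,z)^\alpha$, and the sum lies between two positive constants. For $s\le2$, use $(A^TA)^{s/2}=A^T(AA^T)^{s/2-1}A$. This shows that $Q(z)\tilde Q(z)$ is proportional to $y_z^T(AA^T)^{s/2-1}y_z$, where $y_z$ is column $z$ of $\operatorname{diag}(P)^{1/2}\Pi$. The norms of these columns lie between two positive constants, and the condition number of $AA^T$ is at most $C\operatorname{rat}(Q)$. This proves (A.2).

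It follows that the map taking $Q$ to the normalization of $(Q\tilde Q)^{1/2}$ preserves the compact convex set $\mathcal Q=\{Q:\operatorname{rat}(Q)\le C_0\}$.

Let $\mathcal E$ be $\{E_-\}$ for $s<2$, $\{E_+\}$ for $s>2$, and the closed interval between $E_-$ and $E_+$ for $s=2$. Send $s$ to the set $s+\mathcal E-E$, clipped to $[0,s_1]$. Together with (A.1) and the map on $Q$, this defines a correspondence on $\mathcal P\times\mathcal Q\times[0,s_1]$ with closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. There, $\tilde P\le e^\eta P$ and $\tilde Q=Q$.

Writing $I(V)$ for the mutual information of $V$, for $s\ge2$ we have

$$J=I(V)+D(\tilde P\|P)\le I(V)+\eta.\tag{A.3}$$

At $s=s_1$ this would give $E_+\le(1+\log M)/s_1<E$, which is incompatible with a fixed point. So either $s=0$ and $E_-\le E$, or $E\in\mathcal E$. The cases are as follows.

- If $s<2$, then $E_-\le E$ and $H=\rho^*$, which is (A).
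- If $s>2$, we have (C).
- If $s=2$ and $E<E_-$, then $E_+\le E$ and $\rho^*<H$, which is (B).
- If $s=2$ and $E\ge E_-$, Holevo's bound and (A.3) give $\rho^*\le\max(H,J)\le H+\eta$, which is (A).

It remains to compare $\rho^*$ with $R(E)$. Keep $Q$ and $s$ fixed, and let $P'$ be any positive distribution. For $s\ge2$,

$$\Phi(P',Q,s)-\Phi=(s-1)\log\sum_xP'(x)\frac{\tilde P(x)}{P(x)}\le s_1\eta.$$

For $s\le2$, $e^\Phi=\operatorname{tr}(A^TA)^{s/2}$ is concave in $P$, because $A^TA$ is linear in $P$. Its partial derivatives are $\frac s2e^\Phi\tilde P(x)/P(x)$. Hence

$$e^{\Phi(P',Q,s)}\le e^\Phi\big[1+\tfrac s2(e^\eta-1)\big]\le e^{\Phi+\eta}.$$

In both cases $\psi(s)\le\Phi+s_1\eta$, and so $R(E)\le\rho^*+s_1\eta$. □
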